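# A Short Proof of the Parsing Theorem of Computational Optimality Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Tesar (1995) showed that dynamic programming computes the optimal structural descriptions of an input string, provided that the constraints are local and penalize every overparsing cycle. The position structures may be regular, or context-free with at most binary branching. Both cases are derived here from a single two-paragraph lemma. The hypotheses make the cells of the parser's table a partially ordered set, and each pass finishes a minimal unfinished cell. This yields termination, the recovery of all tied optima, and the bound on the number of passes at once.

A short proof is also given of Tesar's learning theorem. On error-free data from a totally ranked grammar, Constraint Demotion, started from a single stratum, reaches its target after at most quadratically many informative pairs.

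## Chapter 1. Introduction

A grammar in Optimality Theory (Prince and Smolensky 1993) chooses among infinitely many descriptions of an input by comparing their constraint violations. Tesar (1995) gave algorithms for making this choice and for learning the ranking that governs it. This paper simplifies the proofs that those algorithms work. Item (n) of Tesar's dissertation is cited as T(n). No result from it, or from any other work, is used in the proofs.

### 1.1 Optimality Theory

An input is a string I = i₁…i_J over a finite alphabet, and GEN(I) is its set of candidate descriptions. Each of finitely many constraints gives a description one mark per violation. A hierarchy sorts the constraints into strata, and a total ranking has one constraint per stratum.

**(1) Def.** The *cost* of a description lists its number of marks in each stratum, top stratum first. Costs are added componentwise and compared lexicographically, so that cheaper means more Harmonic. The cheapest members of a set are *optimal* in it.

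Adding the same vector to two costs does not affect their comparison. Every nonempty set of descriptions has an optimal member: minimize the first component, then the second, and so on.

### 1.2 The Computational Questions

The result Tesar calls his main theorem is T(31). It says that his parser is correct for regular position structures when the constraints are local and ban overparsing cycles. T(59) is its context-free counterpart. His route to these two results takes twelve lemmas and theorems. It sets up a circular recurrence, bounds the size of optimal descriptions, proves that the recurrence has a unique solution, and finally follows the algorithm by induction on the amount of overparsing.

The proof below needs none of these four steps. It never measures a description, and reasons only about the finitely many cells of the table.

### 1.3 Overview

Chapter 2 proves the central lemma and the regular case. Chapter 3 deduces the context-free case and compares the argument with earlier ones. Chapter 4, which is independent of both, proves the learning theorem T(101).

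## Chapter 2. Parsing: Regular Structures

### 2.1 The Main Idea: An Example

The Basic CV Syllable Theory builds syllables from onset, nucleus and coda positions. The parser has a column of cells for each prefix of the input, with one cell for each way a description may end. The cells of a column depend on each other circularly. An unfilled nucleus leads from the onset cell to the nucleus cell, and an unfilled onset leads back.

Optimal descriptions, however, never use both directions. Take the ranking ONS ≫ NOCODA ≫ FILL-Nuc ≫ PARSE ≫ FILL-Ons and an input beginning with V. Before V is read, the best description ending in a nucleus extends the best one ending in an onset. After V is read, the dependence is reversed. Each column thus has an order in which its cells could be filled directly. The parser does not know this order. But each pass tries every cell, and so it fills the one whose turn has come.

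### 2.2 Formal Analysis

#### 2.2.1 The Grammars

**(2) Def.** A *regular position grammar* has a start symbol S and productions X → yY and X → e, where y is a position and e is the empty string. A *unit* is an unparsed segment ⟨i⟩, a filled position y/i, or an unfilled position y/□. GEN(I) consists of the strings of units whose segments spell I and whose positions spell a string generated by the grammar. A *partial description* is a prefix of a candidate.

Two conventions implicit in T(19) and T(23) are part of this definition. First, a non-terminal records the last position generated: each Y is always introduced with the same y, and S is on no right side. Second, every non-terminal occurs in some complete derivation.

**(3) Def.** The constraints are *local* if the marks of a description are those of its units, and the marks of a unit depend only on that unit and the type of the last position before it. An *overparsing cycle* is a run of two or more unfilled positions that begins and ends with the same type. Cycles are *banned* if deleting all but the first unit of a cycle always makes a partial description strictly cheaper.

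#### 2.2.2 The Dynamic Programming Algorithm

The algorithm is stated in a form that will also serve in Chapter 3.

**(4) Def.** A *table* has finitely many *cells*, divided into a sequence of *blocks*, and finitely many *operations*. An operation has a target cell and zero or more argument cells, each in the target's block or an earlier one. Given a description for each argument cell, it builds a description for the target. Des(A) is the set of all descriptions that can be built for cell A. The optimal members of Des(A) are called *optimal for A*.

**(5) Def.** The *filling procedure* starts with all cells empty. To *apply* an operation is to evaluate it on all currently stored arguments and offer the results to its target. A cell stores the cheapest descriptions offered to it so far, including ties. A *pass* through a block applies every operation with target in that block, in any order. The blocks are taken in turn, and each is given passes until a pass changes nothing.

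**(6) Def.** The *regular table* for I has a cell [X,j] for each non-terminal X and each 0 ≤ j ≤ J. Its blocks are the columns j = 0, …, J. Its operations are:

| Target | Argument | Result | Production |
|---|---|---|---|
| [S,0] | none | the empty string | |
| [X,j] | α from [X,j−1] | α ⟨iⱼ⟩ | |
| [Y,j] | α from [X,j−1] | α y/iⱼ | X → yY |
| [Y,j] | α from [X,j] | α y/□ | X → yY |

DP(I) fills this table and returns the cheapest descriptions stored in the cells [X,J] with X → e.

This is the algorithm of T(29)–T(30). There, the operations with no argument in the current block are applied once, and the others are then repeated in a loop. The latter do nothing on an empty block, and repeating the former offers nothing new. So the opening step amounts to one pass, as does each round of the loop.

#### 2.2.3 Correctness

**(7) Def.** Fixing all but one argument of an operation gives a map Des(B) → Des(A), where B is the remaining argument cell and A is the target. A *context* is a composition of one or more such maps.

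**(8) Lemma** Suppose that in a table:

(a) the cost of an operation's result is the total cost of its arguments plus a vector depending only on the operation;

(b) for every context F from a cell A to itself and every α in Des(A), F(F(α)) costs more than F(α).

Then the filling procedure halts, making at most K+1 passes through a block of K cells. Each cell ends up storing exactly the descriptions optimal for it.

**Proof**

Write B < A if some context from B to A takes a value that is optimal for A. By (a), a context adds the same cost to every member of Des(B). Hence such a context sends the descriptions optimal for B, and only those, to descriptions optimal for A. Composing contexts therefore shows that < is transitive. Also A < A is impossible, since F(α) and F(F(α)) would both be optimal, contrary to (b). So < is a strict partial order.

Call a cell *finished* once it has been offered all its optimal descriptions. From then on it stores exactly those. Suppose that the earlier blocks are finished, and that a pass begins with some cells of the current block unfinished. Let A be minimal among these. Any description optimal for A has the form f(α₁,…,αₖ), where f is an operation and αₜ is in Des(Bₜ). Fixing the other arguments shows that αₜ is optimal for Bₜ and that Bₜ < A. So each Bₜ is already finished and stores αₜ, and the pass offers f(α₁,…,αₖ) to A. Thus the pass finishes A, and changes it in doing so. The passes therefore continue until the block is finished, which takes at most K of them, and the next pass changes nothing. ∎

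**(9) Theorem** (T(31)) For a regular position grammar with local constraints that ban overparsing cycles, DP(I) halts and returns exactly the optimal members of GEN(I).

**Proof**

The operations append one unit at a time, in every way the grammar permits. So Des([X,j]) consists of the strings of units whose segments spell i₁…iⱼ and whose positions spell some w with S ⇒* wX. In particular, GEN(I) is the union of the sets Des([X,J]) with X → e. It remains to check the hypotheses of (8).

Locality gives (a), because the argument cell determines the preceding position. For (b), a context from a cell to itself reads no input, so it appends a nonempty string u of unfilled positions. In αuu, the last unit of the first u and all of the second u form a cycle. Deleting all but the first unit of this cycle leaves αu, which is therefore cheaper. ∎

**(10) Corollary** (T(32)) DP(I) is correct for every ranking of the Basic CV Syllable Theory.

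**Proof**

The five constraints are local, and every unfilled position violates a FILL constraint or NOCODA. Shortening a cycle to its first unit removes such marks and leaves the marks of the remaining units unchanged. So cycles are banned. The restrictions on which segments may fill which positions merely omit some operations from the third row of (6), which does not affect the proof of (9). ∎

#### 2.2.4 Computational Complexity

Fix a grammar satisfying the hypotheses of (9). Each column has boundedly many operations and, by (8), receives boundedly many passes. So operations are applied O(J) times in all.

There may be exponentially many tied optima. If one suffices, let each cell keep a single description, represented by pointers to its arguments, and replace it only by a strictly cheaper one. The stored costs evolve as before, and once a pass changes no cost, no later pass could. Counting each arithmetic operation as one step, the time is then O(J).

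## Chapter 3. Parsing: Context-Free Position Structures

### 3.1 Formal Analysis

The position grammar is now in Tesar's Revised Chomsky Normal Form. Its productions have the forms X → YZ, X → Y, X → x and S → e. As before, every non-terminal occurs in some complete derivation.

**(11) Def.** The *context-free table* has a cell [X,σ] for each non-terminal X and each interval σ of the input, including one empty interval. There is a block for each interval, and shorter intervals come first. The operations with target [X,σ] are:

| Arguments | Result | Condition |
|---|---|---|
| none | the null structure S() | X = S, S → e, σ empty |
| none | X(x/g) | X → x, σ empty, g an epenthetic segment |
| none | X(x/iₐ) | X → x, σ = {a} |
| α from [X, σ∖{a}] | α with ⟨iₐ⟩ added | a is an endpoint of σ |
| α from [Y,σ] | X(α) | X → Y |
| α from [Y,σ′], β from [Z,σ″] | X(α,β) | X → YZ, σ = σ′σ″ (empty parts allowed) |

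DP(I) fills this table and returns the contents of [S,{1,…,J}].

The candidates are defined in T(39)–T(40) by these same clauses, applied to the nodes of each position tree in turn. Taking the union over all trees gives GEN(I) = Des([S,{1,…,J}]).

The algorithm agrees with T(55)–T(58), for the reason given after (6). Two evident slips in T(57) are read as the recurrence T(42) requires: the two underparsing results compete with each other, and the split point stops before the end of the interval.

**(12) Def.** A *local region* is a node together with its children, or with its position and that position's filler. The constraints are *local* if marks are assessed separately on each local region and each unparsed segment. A region is *overparsing* if one non-terminal child covers all the input that its root covers. A *cycle* is a chain of two or more overparsing regions, the root of each being such a child in the next, whose lowest and highest roots have the same label. Cycles are *banned* if cutting out all but the lowest region of a cycle always makes a description strictly cheaper.

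**(13) Theorem** (T(59)) For a position grammar in Revised Chomsky Normal Form with local constraints that ban overparsing cycles, DP(I) halts and returns exactly the optimal members of GEN(I).

**Proof**

Apply (8). Each operation adds one fixed region or one fixed unparsed segment, which gives (a). No operation shrinks an interval, so every step of a context F from a cell to itself keeps the interval unchanged. Each step therefore places an overparsing region on top of its argument. In F(F(α)), the top region of F(α) and the regions added by the second F form a cycle. Cutting out all but its lowest region leaves F(α), which gives (b). ∎

### 3.2 Computational Complexity

For a fixed grammar satisfying the hypotheses of (13), there are O(J²) blocks. Each has O(J) operations and receives boundedly many passes. So operations are applied O(J³) times, and one optimum is found in time O(J³), as in section 2.2.4.

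### 3.3 Other Work on Parsing

Ellison (1994) treats the regular case with a different algorithm. It labels an automaton in the manner of Dijkstra (1959) and then prunes the suboptimal arcs, and each stage has its own induction. Riggle (2009) casts violation counts as a semiring, so that standard optimization algorithms apply. Knuth (1977) extends Dijkstra's algorithm to grammars, and Nederhof (2003) applies this to parsing. The pattern of finishing one cell at a time comes from these best-first algorithms. Their ordering of cells by cost would not suffice here, because an operation may be free of cost and all ties must be recovered.

The shortest earlier route I know to Tesar's own algorithm is to adapt the textbook analysis of the Bellman–Ford algorithm (Cormen, Leiserson and Rivest 1990). Its counterparts for trees appear in Esparza, Kiefer and Luttenberger (2008) and in Mörbitz and Vogler (2019), who work with far more general weights. That route has four steps:

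- Show by exchange that the parts of an optimum are optimal.
- Assign each derivation a length or height.
- Bound this quantity by finding and cutting out a repetition.
- Relate it to the number of passes by induction.

Lemma (8) keeps the exchange step. It replaces the other three by the observation that exchange already makes < transitive, while the ban makes it irreflexive.

The order itself has a familiar ancestor. In a graph whose cycles all have positive weight, the edges on shortest paths from a source form an acyclic graph. Neither that fact nor the exchange step is mine. The simplification lies in using this order as the entire proof, for strings and trees together.

## Chapter 4. Learnability

### 4.1 The Constraint Demotion Algorithm

Let L be a language generated by a total ranking R of N constraints.

**(14) Def.** An optimal description in L and a competitor determine a *pair* (Lo, Wi). Here Lo is the set of constraints that give more marks to the competitor, and Wi is the set that give more marks to the optimum. Pairs with Wi empty are discarded.

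In every pair, some member of Lo outranks all of Wi in R. This is because the highest constraint distinguishing the two descriptions must favor the optimum.

**(15) Def.** The *target hierarchy* (T(88)) has strata numbered 0, 1, … from the top. Stratum n consists of the constraints w, not placed in an earlier stratum, such that every pair with w in Wi has a member of Lo in an earlier stratum.

**(16) Def.** *Constraint Demotion* keeps a stratum number h(c) for each constraint c, initially 0. To process a pair, let m be the least value of h on Lo, and set h(w) = m+1 for each w in Wi with h(w) ≤ m. Each such change is a *demotion*. A pair is *informative* for h if processing it causes a demotion.

Tesar's batch, on-line and I/O versions differ only in the sequence of pairs they process.

### 4.2 Formal Analysis

**(17) Theorem** (T(101)) On any sequence of pairs from L, Constraint Demotion makes at most N(N−1)/2 demotions. At every stage, the current hierarchy is the target if and only if no pair from L is informative. Hence the target is reached after at most N(N−1)/2 informative pairs.

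**Proof**

At all times, for every constraint w and every n ≥ 0:

(∗) if h(w) > n, then some pair has w in Wi and h ≥ n throughout Lo.

The pair that last demoted w is such a pair, because values of h never decrease.

Suppose some constraint has h ≥ n, and let w be the highest such constraint in R. If h(w) > n, then (∗) would supply a higher one in Lo. So h(w) = n. Thus the occupied strata are 0, 1, … with no gaps, and the sum of the values of h is at most 0 + 1 + … + (N−1). Every demotion increases this sum, which proves the bound.

No pair is informative exactly when the converse of (∗) also holds for all w and n. Together, (∗) and its converse say that h(w) ≤ n if and only if every pair with w in Wi has a member of Lo with h < n. Read for n = 0, 1, … in turn, this is definition (15). ∎

### 4.3 Other Work on Learnability

The analysis of Tesar (1995) and Tesar and Smolensky (1998) first constructs the target and then tracks the learner's distance from it. Magri (2012) presents the count by bounding each constraint's descent by its place in a consistent total ranking. For the count alone, that argument is as short as the one above, and I claim no improvement on it. The benefit of (∗) is that it also identifies the final hierarchy, with no preliminary study of the target.

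Boersma (2009) showed that the error-driven variant, which pools marks within strata to choose competitors, can fail to find a correct total ranking. That result concerns the supply of informative pairs, about which (17) makes no claim.

## Chapter 5. Conclusions

The two hypotheses of the parsing theorem correspond to the two axioms of a strict partial order. Locality makes dependence among optimal descriptions transitive, and the ban on overparsing cycles makes it irreflexive. Correctness and the bound on passes then follow, for both of Tesar's parsers, from the choice of a minimal unfinished cell. The finiteness of the set of optima, formerly a separate lemma, is a consequence: the parser stores all of them after finitely many steps.

## References

Boersma, P. 2009. Some correct error-driven versions of the Constraint Demotion algorithm. *Linguistic Inquiry* 40, 667–686.

Cormen, T., C. Leiserson and R. Rivest. 1990. *Introduction to Algorithms*. MIT Press.

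Dijkstra, E. W. 1959. A note on two problems in connexion with graphs. *Numerische Mathematik* 1, 269–271.

Ellison, T. M. 1994. Phonological derivation in Optimality Theory. *COLING 1994*. arXiv:cmp-lg/9504021.

Esparza, J., S. Kiefer and M. Luttenberger. 2008. Derivation tree analysis for accelerated fixed-point computation. *Developments in Language Theory 2008*.

Knuth, D. E. 1977. A generalization of Dijkstra's algorithm. *Information Processing Letters* 6, 1–5.

Magri, G. 2012. Convergence of error-driven ranking algorithms. *Phonology* 29, 213–269.

Mörbitz, R. and H. Vogler. 2019. Weighted parsing for grammar-based language models over multioperator monoids. arXiv:1911.06585.

Nederhof, M.-J. 2003. Weighted deductive parsing and Knuth's algorithm. *Computational Linguistics* 29, 135–143.

Prince, A. and P. Smolensky. 1993. *Optimality Theory: Constraint Interaction in Generative Grammar*. Technical Report 2, Rutgers Center for Cognitive Science.

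Riggle, J. 2009. Violation semirings in Optimality Theory. *Research on Language and Computation* 7. ROA-978.

Tesar, B. 1995. *Computational Optimality Theory*. Ph.D. dissertation, University of Colorado, Boulder.

Tesar, B. and P. Smolensky. 1998. Learnability in Optimality Theory. *Linguistic Inquiry* 29, 229–268.
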